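\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mskt}{MS$k$T}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{Which subgraphs can be retained? \\ A dichotomy for optimal $k$-tree topology of Markov networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a Markov network of tree-width $k\geq 2$ to a distribution amounts to finding a maximum spanning $k$-tree (\mskt), which is NP-hard. The problem is known to become polynomial when the $k$-tree must retain a designated spanning subgraph from a ``bounded branching friendly'' class $\beta$, such as the trees of bounded degree. Dastjerdi and Cai asked which larger classes can be retained.

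This paper classifies all classes $\beta$, for every fixed $k\geq2$. We define a graph invariant $\rho_k$ and solve the problem, for polynomially bounded integer scores, in time $2^{O(\rho_k(H))}n^{O(1)}$, where $H$ is the retained graph. Conversely, every single graph $H$ encodes all 3-SAT instances of size proportional to $\rho_k(H)$. Under the non-uniform exponential time hypothesis, $\beta$-retaining \mskt\ with such scores is therefore polynomial if and only if $\rho_k=O(\log n)$ on $\beta$. The same criterion governs the minimization of KL divergence to within $\varepsilon$. Retaining a $k$-connected graph of any degree takes time $O(n^{k+1})$, whereas retaining a $(k-1)$-connected graph is NP-hard.
\end{abstract}

\noindent{\bf Keywords}: Markov network, KL divergence, $k$-tree, tree-width, retained subgraph, dynamic programming, matrix-tree theorem, complexity dichotomy

\section{Introduction}

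A joint distribution of many random variables is too large to store or estimate in full, so it is usually replaced by a model built from low-order marginals. Chow and Liu \cite{CL} showed that, among models with tree topology, a maximum spanning tree loses the least information. Interactions among more than two variables call for the richer topology of a $k$-tree. The best such model is a maximum spanning $k$-tree (\mskt), and finding one is NP-hard for every $k\geq2$ \cite{CM,KS,Srebro}.

Prior knowledge can remove this obstacle. In the {\it $\beta$-retaining} \mskt\ problem, the $k$-tree has to contain a given spanning graph $H$ from a class $\beta$. Hamiltonian paths, which model the backbones of biomolecules, were studied by Samad \cite{Samad} and Ding \cite{Ding}. Ding {\it et al.}\ \cite{DingEtAl} (see also \cite{Chang}) stated an $O(n^{k+1})$ bound, with a proof sketch, for all {\it bounded branching friendly} classes. These are the classes for which, in any $k$-tree containing $H$, each $(k+1)$-clique shares $k$ vertices with only boundedly many others. Dastjerdi and Cai \cite{DC} gave an $O(n^{k+2})$ algorithm in detail and showed that bounded-degree trees form such a class. They asked about larger classes, in particular 2-connected graphs. On the negative side, Leizhen Cai \cite{Cai} proved that the existence of a spanning 2-tree containing a given spanning tree is NP-complete.

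In this paper, we replace the sufficient condition of \cite{DingEtAl,DC} by a necessary and sufficient one. It is expressed by the {\it retention index} $\rho=\rho_k(H)$ of Definition~\ref{def-index}, which treats separators of $H$ according to their size. A separator of $k$ vertices may split off any number of components at no cost. A separator of at most $k-2$ vertices is charged for every component. A separator of $k-1$ vertices is charged only to the extent that its common neighborhood can vary among the $k$-trees containing $H$.

For integer scores of magnitude at most $M$, we solve the problem in time $2^{O(\rho)}(nM)^{O(1)}$ (Theorem~\ref{thm-alg}). We also show that every $H$ encodes 3-SAT with $\lfloor\rho/32\rfloor$ variables and clauses (Theorem~\ref{thm-red}). Thus, under the non-uniform exponential time hypothesis, the tractable classes are exactly those with $\rho=O(\log n)$. This holds both for polynomially bounded scores and for Markov network approximation (Theorem~\ref{thm-main}), and it assumes no closure property of $\beta$.

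For arbitrary real scores, our general exact algorithm takes time $\rho^{O(\rho)}n^{O(1)}$. A simpler version takes time $O(n^{k+1})$ on all bounded branching friendly classes and on all $k$-connected graphs (Theorem~\ref{thm-fast}). Retaining 2-connected graphs is polynomial for $k=2$ and NP-hard for every $k\geq3$ (Corollary~\ref{cor-conn}).

Several ingredients come from earlier work. Dynamic programming over small separators and their components is due to Arnborg, Corneil and Proskurowski \cite{ACP}, and tables indexed by subsets of components are used in \cite{DingEtAl,DC}. Meil\u{a} and Jaakkola \cite{MJ} applied the matrix-tree theorem to tree models. Scores are realized by distributions as in Srebro \cite{Srebro}. Non-uniform lower bounds for every class of graphs were used for inference by Chandrasekaran, Srebro and Harsha \cite{CSH}.

\section{Preliminaries}

We fix $k\geq2$. Constants hidden by $O(\cdot)$, including those in exponents, may depend on $k$. Logarithms are binary. We write $A+v$ for $A\cup\{v\}$ and $A-v$ for $A\setminus\{v\}$, and we identify components with their vertex sets.

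\subsection{$k$-tree and tree-width}

\begin{definition}\rm
A {\it $k$-tree} is obtained from a $k$-clique by repeatedly adding a vertex whose neighborhood is an existing $k$-clique. Its $(k+1)$-cliques are its {\it bags}. The $k$-subsets of a $(k+1)$-set are its {\it facets}. A graph has {\it tree-width} at most $k$ if it is a subgraph of a $k$-tree.
\end{definition}

We use the following standard facts freely; see \cite{Bod98} for background.
\begin{itemize}
\item Tree-width at most $k$ is preserved by taking minors and by gluing two graphs along a clique. It can be tested in linear time \cite{Bod96}. A graph of tree-width at most $k$ with at least $k$ vertices is a spanning subgraph of a $k$-tree.
\item Gluing two $k$-trees along a $k$-clique gives a $k$-tree. A $k$-tree on $n>k$ vertices has $n-k$ bags and $k(n-k)+1$ cliques of size $k$. Each of its cliques lies in a bag, and any two non-adjacent vertices are separated by a $k$-clique.
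\item Joining each bag to its facets gives a tree, the {\it clique tree}. The nodes that meet a connected set of vertices form a subtree.
\end{itemize}

\subsection{Completions and links}

Throughout, $H$ is a graph on a set $V$ of $n>k$ vertices, and $N(D)$ is the set of vertices outside $D$ with an $H$-neighbor in $D$. A {\it completion} is a $k$-tree on $V$ containing $H$. We assume that $H$ has tree-width at most $k$, since otherwise it has no completion.

A nonempty set $D$ is {\it attachable} if $H[D\cup N(D)]$ still has tree-width at most $k$ after $N(D)$ is made a clique. This holds whenever $N(D)$ is a clique of some completion. Suppose that $D$ is attachable and that a $k$-tree disjoint from $D$ has a $k$-clique $S\supseteq N(D)$. To {\it hang $D$ on $S$} is to glue on a $k$-tree with vertex set $S\cup D$ that contains $H[S\cup D]$ and the clique $S$. Afterwards some vertex of $D$ is adjacent to all of $S$, and $D$ has no neighbor outside $S$.

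\begin{definition}\rm
Let $|R|=k-1$, and let $T$ be a completion in which $R$ is a clique. The set $L$ of vertices adjacent in $T$ to all of $R$ is a {\it link} of $R$, and $T[L]$ is a {\it link tree}. We write $\ell(R)$ for the number of distinct links (as vertex sets) over all such $T$.
\end{definition}

\begin{lemma}\label{lem-linktree}
Let $R$, $T$ and $L$ be as above.
\begin{enumerate}
\item[\rm(1)] $T[L]$ is a tree with at least two vertices.
\item[\rm(2)] Each component $D$ of $H-R-L$ has $N(D)\subseteq (R-r)+u+v$ for some $r\in R$ and some edge $uv$ of $T[L]$.
\item[\rm(3)] If $W\subseteq V\setminus R$ is connected in $H$, then $T[L\cap W]$ is connected or empty.
\end{enumerate}
\end{lemma}

\pf The nodes of the clique tree that contain $R$ form a subtree with at least one bag. They are the sets $R+u$ for $u\in L$ and $R+u+v$ for edges $uv$ of $T[L]$. So this subtree is a subdivision of $T[L]$, which proves (1). Each remaining part of the clique tree is attached to a bag $R+u+v$ through a facet $(R-r)+u+v$. The nodes meeting $D$ lie in one such part, which proves (2). By (2), consecutive vertices of $L$ along a path of $H-R$ are adjacent in $T$, which proves (3). \epf

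\section{Approximation with $k$-tree topology}

\begin{definition}\rm
A {\it score function} $f$ gives a value in $\mathbb{R}\cup\{-\infty\}$ to each subset of $V$ of size $k$ or $k+1$. The score $f(T)$ of a $k$-tree is the sum over its cliques of these sizes. Given $H\in\beta$ and $f$, the {\it $\beta$-retaining \mskt} problem asks for a completion of maximum score.
\end{definition}

The value $-\infty$ excludes cliques that are absent from an underlying graph. The problem of \cite{DC} scores only $(k+1)$-sets. Our algorithms allow both sizes, and our lower bounds use only finite scores on $(k+1)$-sets.

Let $P$ be a distribution of finite random variables indexed by $V$, with marginals $P_A$ of entropy $h(A)$. Let $d(S)$ be the number of bags of $T$ containing the $k$-clique $S$. The Markov $k$-tree with topology $T$ is $P_T=\prod_\Delta P_\Delta/\prod_S P_S^{d(S)-1}$, where $\Delta$ ranges over bags and $S$ over $k$-cliques. Hence
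\begin{equation}\label{eq-kl}
D_{KL}(P\parallel P_T)=\sum_\Delta h(\Delta)-\sum_S (d(S)-1)h(S)-h(V).
\end{equation}
In {\it Markov approximation} we are given $H$, a number $\varepsilon>0$, and rational tables of all marginals on $k+1$ variables. We seek a completion that minimizes (\ref{eq-kl}) to within $\varepsilon$.

\begin{proposition}\label{prop-kl}
Markov approximation reduces to \mskt\ with the same $H$ and with integer scores polynomial in the input size and $1/\varepsilon$. Conversely, \mskt\ with polynomially bounded integer scores on $(k+1)$-sets reduces to Markov approximation with the same $H$, binary variables, and $\varepsilon=n^{-O(1)}$.
\end{proposition}

\pf Put $f(S)=-h(S)$ and $f(\Delta)=\sum_{S}h(S)-h(\Delta)$, the sum being over the facets of $\Delta$. Then (\ref{eq-kl}) equals $-f(T)-h(V)$. A $k$-tree has at most $(k+1)n$ scored cliques, so it suffices to round scores to multiples of $\varepsilon/(2(k+1)n)$.

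The converse uses the biased parities of \cite{Srebro}. The number of bags is fixed, so we may shift the scores to be nonnegative. Let $\eta=n^{-a}$ for a large constant $a$, and choose rationals $e_\Delta\geq0$ with $|e_\Delta^2-\eta^2f(\Delta)|\leq\eta^3$. Then $\sum e_\Delta<1$, and
\[P(x)=2^{-n}\Big(1+\sum_{|\Delta|=k+1} e_\Delta\prod_{v\in\Delta}x_v\Big)\]
is a distribution on $\{-1,1\}^V$. Its marginals on $k$ variables are uniform, and $P_\Delta(x)=2^{-k-1}(1+e_\Delta\prod_{v\in\Delta}x_v)$. Thus $h(\Delta)=k+1-e_\Delta^2/(2\ln2)+O(e_\Delta^4)$. For large $a$, (\ref{eq-kl}) is a constant minus $\eta^2(f(T)+\delta_T)/(2\ln 2)$, with $|\delta_T|\leq1/4$. So a completion within $\varepsilon=\eta^2/4$ of the minimum has maximum score. \epf

\section{$\beta$-retaining \mskt}

A component $C$ of $H-R$ is {\it full} if $N(C)=R$. Let $m(R)$ be the number of full components. In particular, $m(\emptyset)$ is the number of components of $H$.

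\begin{definition}\label{def-index}\rm
The {\it retention index} of $H$ is
\[\rho=\rho_k(H)=\max\Big\{\max_{|R|\leq k-2}m(R),\ \max_{|R|=k-1,\ \ell(R)\geq1}\min\{m(R),\log \ell(R)\}\Big\}.\]
We also write $\kappa$ for the largest number of non-full components of $H-S$ over all $k$-sets $S$.
\end{definition}

For example, let $k=2$. The center of a star has only one link, so a star has $\rho=1$ although $\kappa=n-2$. If every edge of the star is subdivided once, each leaf may be in or out of the link of the center, and $\rho=(n-1)/2$.

We first describe links in terms of $H$. For $L\subseteq V\setminus R$, let $F_L$ be the graph on $L$ in which two vertices are adjacent if $H-R$ has a path between them with no inner vertex in $L$.

\begin{lemma}\label{lem-char}
Let $|R|=k-1$. A set $L\subseteq V\setminus R$ with $|L|\geq2$ is a link if and only if
\begin{enumerate}
\item[\rm(L1)] each component $D$ of $H-R-L$ has $|N(D)\cap L|\leq2$ and $R\not\subseteq N(D)$;
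\item[\rm(L2)] each such component is attachable; and
\item[\rm(L3)] $F_L$ is a forest.
\end{enumerate}
In that case, the link trees on $L$ are exactly the trees on $L$ containing $F_L$. The links of $R$ can be listed with polynomial delay.
\end{lemma}

\pf Necessity, and the inclusion $F_L\subseteq T[L]$, follow from Lemma~\ref{lem-linktree}. Conversely, let $\tau\supseteq F_L$ be a tree on $L$. Joining a clique on $R$ to all of $\tau$ gives a $k$-tree. Each component $D$ has $N(D)\subseteq(R-r)+u+v$ for some $r\in R$ and some edge $uv$ of $\tau$. Hang $D$ on this $k$-clique. No vertex of $D$ becomes adjacent to $r$, so we obtain a completion with link tree $\tau$.

Tree-width at most $k$ is characterized by finitely many forbidden minors \cite{RS}. Hence (L1)--(L3) are expressible in monadic second-order logic. Any fixed property of this logic can be decided in linear time on vertex-labeled graphs of bounded tree-width \cite{Courcelle,Bod96}. We can therefore test whether some link contains one given set and avoids another. Branching on the vertices in turn lists the links. \epf

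The three conditions concern each component $C$ of $H-R$ separately. Call $X\subseteq C$ a {\it trace} of $C$ if it satisfies them in $H[R\cup C]$. A trace of a full component is nonempty by (L1). Consequently,
\begin{equation}\label{eq-product}
\mbox{if $m(R)\geq2$, the links are exactly the unions of one trace from each component.}
\end{equation}
For a nonempty trace $X$, the forest $F_X$ is a tree because $C$ is connected.

\begin{lemma}\label{lem-loose}
Let $|R|=k-1$ and $m(R)\geq2$, and let $L$ be a link. Let $D_1,\dots,D_t\subseteq V\setminus R$ be disjoint, pairwise non-adjacent, connected sets. Suppose that $N(D_i)\subseteq(R-r_i)+a_i$ with $r_i\in R$ and $a_i\in L\setminus\bigcup_jD_j$. Then $\ell(R)\geq2^t$.
\end{lemma}

\pf Let $T$ be a completion with link $L$. Each $N(D_i)$ is a clique of $T$, so $D_i$ is attachable. Put $V'=V\setminus\bigcup_jD_j$. A full component of $H-R$ cannot lie inside one $D_i$, so it meets $V'$. Thus $|V'|\geq k+1$. Extend $T[V']$ to a $k$-tree on $V'$, in which $R+a_i$ lies in some bag $R+a_i+b_i$. Independently for each $i$, hang $D_i$ either on $R+a_i$ or on $(R-r_i)+a_i+b_i$. The link of the resulting completion meets $D_i$ exactly when the first choice was made. \epf

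\begin{lemma}\label{lem-reps}
Let $|R|<k$, and let $C_1,\dots,C_t$ be full components of $H-R$, where $t>k$. Then $R$ is a clique of every completion. Moreover, there are vertices $v_i\in C_i$ with the following property. If $J$ is a $k$-tree on $R\cup\{v_1,\dots,v_t\}$ in which every $R+v_i$ is a clique, then some completion contains $J$.
\end{lemma}

\pf Two vertices of $R$ are joined by $t$ internally disjoint paths, so no $k$-clique separates them. Hence $R$ is a clique of any completion $T$. In its clique tree, the subtrees of $C_i$ and of the vertices of $R$ meet pairwise, so they have a common node. Thus $R+v_i$ is a clique of $T$ for some $v_i\in C_i$. Glue each $T[R\cup C_i]$ to $J$ along $R+v_i$, and glue $T-\bigcup_iC_i$ along $R$. The result contains $H\cup J$ and has tree-width at most $k$. \epf

\begin{proposition}\label{prop-friendly}
The parameter $\kappa$ is bounded on every bounded branching friendly class, and it is zero on $k$-connected graphs.
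\end{proposition}

\pf Some $R$ with $|R|<k$ has $m(R)\geq\kappa/2^k$. If $m(R)>k$, apply Lemma~\ref{lem-reps} with a $k$-tree $J$ whose bags all share one facet containing $R$. This gives a completion with at least $m(R)-k$ bags on one facet, which proves the first claim. For the second, a non-full component of $H-S$ would have a neighborhood that is a separator of fewer than $k$ vertices. \epf

\section{Algorithm}

A table indexed by subsets of components is too large when a separator splits off more than logarithmically many. For separators of size $k-1$, we instead choose a whole link at once and sum over its link trees by a determinant.

\subsection{Tree-decomposition representation}

Let $p=\lceil\rho\rceil+1$. A {\it hub} is a $(k-1)$-set $R$ with $m(R)>p$ and $\ell(R)\geq1$. By Definition~\ref{def-index}, a hub has at most $2^{p-1}$ links. We can find $p$, the hubs and their links in time $2^{O(\rho)}n^{O(1)}$: try $p=2,3,\dots$, listing at most $2^{p-1}+1$ links of each $(k-1)$-set.

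Given a link $L$ of $R$, call a component of $H-R-L$ {\it loose} if it has at most one neighbor in $L$.

\begin{lemma}\label{lem-hubs}
Each link of a hub has fewer than $p$ loose components. Each $k$-clique of a completion contains at most one hub.
\end{lemma}

\pf The first claim is immediate from Lemma~\ref{lem-loose}. Suppose that a $k$-clique $R+a$ contains two hubs $R$ and $R'=(R-r)+a$. At least $p$ full components of $H-R'$ avoid $r$. Lemma~\ref{lem-loose}, applied to them, gives $\ell(R)\geq2^p$, a contradiction. \epf

A $(k+1)$-set $\Delta$ is {\it admissible} if it is a bag of some completion. This is tested by making $\Delta$ a clique and checking tree-width. The {\it gates} of an admissible $\Delta$ are the hubs inside it and the facets that contain no hub. By Lemma~\ref{lem-hubs}, every facet contains exactly one gate.

The neighborhood of a component $D$ of $H-\Delta$ lies in a facet, so it contains at most one gate. We say that $D$ is {\it tied} to that gate if there is one, and {\it free} otherwise. If $D$ is free, then $N(D)$ has fewer than $k$ vertices and is not a hub, so $m(N(D))\leq p$. Hence there are at most $2^{k+1}p$ free components.

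\begin{definition}\rm
A {\it state} is a triple $(\Delta,\Sigma,U)$, where $\Delta$ is admissible, $\Sigma$ is a set of its gates, and $U$ is the union of all components tied to gates in $\Sigma$ and of some free components. A {\it filling} of the state is a $k$-tree on $\Delta\cup U$ that contains $H[\Delta\cup U]$ and has $\Delta$ as a bag, such that a facet of $\Delta$ lies in a second bag only if its gate is in $\Sigma$.
\end{definition}

There are $2^{O(\rho)}n^{k+1}$ states. We write $Q$ in place of $\{Q\}$ when $\Sigma$ has one member.

\begin{lemma}\label{lem-states}
Let $\Delta$ be a bag of a completion $T$, and let $\Sigma$ be a set of its gates. Consider the branches of the clique tree at $\Delta$ that start with a facet whose gate is in $\Sigma$. Let $U$ consist of their vertices outside $\Delta$. Then $(\Delta,\Sigma,U)$ is a state, and $T[\Delta\cup U]$ is a filling. Every filling of a state $(\Delta,Q,U)$ arises in this way.
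\end{lemma}

\pf Each component of $H-\Delta$ lies in one branch, and its neighborhood lies in the first facet of that branch. If it is tied, it is therefore tied to the gate of that facet. This proves the first claim. For the second, a component $D$ outside $U$ is not tied to $Q$, so some $g\in Q$ is not in $N(D)$. As $\Delta$ is admissible, $D$ is attachable. Hang each such $D$ on its facet $\Delta-g$. \epf

\subsection{Dynamic programming}

Give each set $K$ of size $k$ or $k+1$ a weight $x_K$ in a commutative ring. Let $Z(\Delta,\Sigma,U)$ be the sum, over all fillings, of the product of $x_K$ over the bags and $k$-cliques that meet $U$. For a gate $Q$ of $\Delta$, let $\overline Q$ be the set of its other gates, and put
\[\widehat Z(\Delta,Q,U)=x_\Delta\Big(\prod_{\text{facets }S\not\supseteq Q}x_S\Big)Z(\Delta,\overline Q,U).\]
We set $\widehat Z=0$ if $\Delta$ is not admissible or $(\Delta,\overline Q,U)$ is not a state.

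Splitting a filling at $\Delta$ gives
\begin{equation}\label{dp0}
Z(\Delta,\Sigma,U)=\sum\ \prod_{Q\in\Sigma}Z(\Delta,Q,U_Q).
\end{equation}
The sum is over all distributions of the free components in $U$ among the gates in $\Sigma$, and $U_Q$ consists of the components tied or given to $Q$.

It remains to compute $Z(\Delta,Q,U)$. It is $1$ if $U=\emptyset$. It is $0$ if the neighborhood of some component in $U$ lies in no facet containing $Q$. Assume that neither case holds. We use commuting variables $y_D$ with $y_D^2=0$. For a set $\cA$ of components, $V(\cA)$ is their union, $y^\cA=\prod_{D\in\cA}y_D$, and $[y^\cA]$ extracts a coefficient.

\medskip\noindent{\it The gate is a facet $S$.} Let $\cD$ be the set of free components in $U$, and put $\Phi(S,W)=\sum_{v\in W}\widehat Z(S+v,S,W-v)$. Then
\begin{equation}\label{dp1}
Z(\Delta,S,U)=[y^\cD]\prod_{C\text{ tied to }S}\Big(\sum_{\cA\subseteq\cD}y^\cA\,\Phi(S,C\cup V(\cA))\Big)\prod_{\emptyset\neq\cA\subseteq\cD}\Big(1+y^\cA\,\Phi(S,V(\cA))\Big).
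\end{equation}

\noindent{\it The gate is a hub $R$.} Write $\Delta=R+a+b$, and let $L$ range over the links with $\{a,b\}\subseteq L\subseteq U+a+b$. The set $U\setminus L$ is a union of components of $H-R-L$. Let $\cD_L$ be the set of loose ones among them, and let $W_{uv}$ be the union of those adjacent to both $u$ and $v$ in $L$. By our assumption, $W_{ab}=\emptyset$. Put
\[\omega_{uv}=\sum_{\cA\subseteq\cD_L}y^\cA\,\widehat Z(R+u+v,\,R,\,W_{uv}\cup V(\cA)).\]
With $\tau$ ranging over the trees on $L$ that contain $F_L$ and the edge $ab$,
\begin{equation}\label{dp2}
Z(\Delta,R,U)=\sum_L\Big(\prod_{v\in L\setminus\{a,b\}}x_{R+v}\Big)\,[y^{\cD_L}]\sum_\tau\ \prod_{uv\in E(\tau)\setminus\{ab\}}\omega_{uv}.
\end{equation}

\begin{lemma}\label{lem-dp}
Recurrences (\ref{dp1}) and (\ref{dp2}) are correct.
\end{lemma}

\pf Take a filling and extend it to a completion by Lemma~\ref{lem-states}. The same lemma, applied to the other bags of this completion, shows that the triples below are states.

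For (\ref{dp1}), cut the clique tree of the filling at $S$. Every branch other than that of $\Delta$ starts with a bag $S+v$. If $W$ is its set of vertices outside $S$, it is a filling of $(S+v,\overline S,W-v)$. The sets $W$ partition $U$ into unions of components. A component in $W$ that is tied to $S$ must contain $v$, since otherwise it would also be tied to the gate $S$ of $S+v$. So each $W$ contains at most one tied component. The right-hand side of (\ref{dp1}) lists each such partition once, with all choices of $v$ and of fillings. Conversely, gluing any such choice to $\Delta$ along $S$ gives a filling, since $N(U)\subseteq S$.

For (\ref{dp2}), the set $R$ has the same link $L$ and link tree $\tau$ in the filling as in the completion. Let $uv\neq ab$ be an edge of $\tau$. The branches at $R+u+v$ through facets not containing $R$ form a filling of a state $(R+u+v,\overline R,U_{uv})$. The sets $U_{uv}$ partition $U\setminus L$. Each consists of $W_{uv}$ and some loose components.

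Conversely, choose $L$, $\tau$, a distribution of the loose components, and fillings of the resulting states. Join a clique on $R$ to all of $\tau$, and attach each filling at its bag. Since $F_L\subseteq\tau$ and $W_{ab}=\emptyset$, we obtain a $k$-tree on $\Delta\cup U$ containing $H[\Delta\cup U]$. It is a filling whose link tree is exactly $\tau$.

In both cases the two constructions are mutually inverse, and each bag or $k$-clique meeting $U$ contributes its weight once. \epf

\begin{theorem}\label{thm-alg}
For every fixed $k\geq2$ and every $H$, a completion of maximum score can be found
\begin{enumerate}
\item[\rm(1)] in time $2^{O(\rho)}(nM)^{O(1)}$, if all finite scores are integers of magnitude at most $M\geq 1$;
\item[\rm(2)] with $\rho^{O(\rho)}n^{O(1)}$ operations, for arbitrary real scores.
\end{enumerate}
\end{theorem}

\pf Recurrences (\ref{dp1}) and (\ref{dp2}) refer only to smaller sets $U$, so we evaluate states in order of $|U|$. There are $O(\rho)$ variables $y_D$ in each expression, and a hub has $2^{O(\rho)}$ links.

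Only the sum over $\tau$ needs attention. It is zero if $F_L$ and $ab$ together contain a cycle. Otherwise, factor out the weights of these required edges and contract them. By the matrix-tree theorem, the remaining sum is a cofactor of the weighted Laplacian. A determinant over a commutative ring can be computed with polynomially many ring operations \cite{Berkowitz}. Thus all states are evaluated with $2^{O(\rho)}n^{O(1)}$ ring operations. If $\Sigma_\Delta$ is the set of all gates of $\Delta$, then
\begin{equation}\label{eq-total}
\sum_{\Delta\text{ admissible}}x_\Delta\Big(\prod_{\text{facets }S}x_S\Big)Z(\Delta,\Sigma_\Delta,V\setminus\Delta)
\end{equation}
is $n-k$ times the total weight of all completions.

For (1), shift the finite scores into $[0,2M]$. Work in $\mathbb{Z}[\xi]$ with $x_K=\xi^{f(K)}$, or $x_K=0$ if $f(K)=-\infty$. Table entries count graphs on subsets of $V$, so they have degree $O(nM)$ and coefficients of $O(n^2)$ bits. The determinant computations on them also have polynomial degree and bit length. The optimum is the degree of (\ref{eq-total}). To find a solution, set the scores of $(k+1)$-sets to $-\infty$ one at a time, undoing any change that lowers the optimum. The sets that remain are the bags of an optimal completion.

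For (2), replace sums by maxima and products by sums. To maximize over $\tau$, try each of the at most $p^p$ partitions $\cA_1,\dots,\cA_j$ of $\cD_L$. Give each pair $uv\neq ab$ one plain copy, for $\cA=\emptyset$, and one copy of color $i$ for each $\cA_i$, with the corresponding scores. The sets of copies that extend $ab$ to a tree containing $F_L$ are the bases of a matroid. It is the direct sum of the contracted graphic matroid and one rank-one matroid for each required pair other than $ab$. Using one copy of each color and $|L|-2-j$ plain copies defines the bases of a partition matroid. A common base of maximum score can be found with polynomially many operations \cite{Frank}. \epf

Omitting the hubs gives a faster algorithm when $\kappa$ is small.

\begin{theorem}\label{thm-fast}
For arbitrary real scores, a completion of maximum score can be found with $2^{O(\kappa)}\cdot O(n^{k+1})$ operations. This is $O(n^{k+1})$ on every bounded branching friendly class and on $k$-connected graphs.
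\end{theorem}

\pf Let every facet be a gate, and call $\Delta$ admissible if no component of $H-\Delta$ is adjacent to all of $\Delta$. Then (\ref{dp0}) and (\ref{dp1}) still hold, and they need no subtraction. We only have to check again that a branch at $S$ gives a state $(S+v,\overline S,W-v)$. The components of $H-(S+v)$ outside $W$ have their neighborhoods in $S$, and those inside $W$ have them in other facets, as required.

The graph $H$ has at most $kn$ edges. For each $k$-set $S$, we spend $O(n)$ time to record the components of $H-S$, their sizes, neighborhoods and least vertices, the total size of the full ones, and the component of each vertex. The components of $H-(S+v)$ with neighborhood inside $S$ are the components of $H-S$ that avoid $v$. So, in time polynomial in $\kappa$, we can list the at most $(k+1)\kappa$ free components for any $\Delta$, and test admissibility by adding up sizes. Hence all uses of (\ref{dp0}) fit in the time bound.

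For given $S$ and $v$, at most $2^\kappa$ sets $W$ receive a term from $v$ in $\Phi(S,W)$, since a full component in $W$ must contain $v$. So all values of $\Phi$ fit in the bound too.

Finally, (\ref{dp1}) depends only on $S$ and $U$, and $U$ omits at most one full component of $H-S$. Evaluating it once for each $U$ costs $2^{O(\kappa)}(m(S)+1)^2$ for each $S$. Since $m(S)\leq\deg_H(v)$ for any $v\in S$, we have $\sum_S(m(S)+1)=O(n^k)$, and therefore $\sum_S(m(S)+1)^2=O(n^{k+1})$. The last claim follows from Proposition~\ref{prop-friendly}. \epf

\subsection{Optimality in complexity}

We now show that a large index always causes hardness. The main step is to turn many links into many independent Boolean variables. Either there are many maximal links, or one link contains many others, and we treat the two cases separately. Through Lemma~\ref{lem-selector}, we assume $|R|=k-1$, $m(R)\geq2$ and $\ell(R)\geq1$.

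We label vertices with sets of literals over Boolean variables $z_1,\dots,z_q$. A vertex set {\it carries} the literals in its labels. It is {\it consistent} if it carries no two opposite literals, and it {\it spells} an assignment if it carries all its true literals. A {\it code of length $q$} for a family of sets is a labeling under which every member is consistent and every assignment is spelled by some member.

The {\it sum} of families on disjoint ground sets is their union. Their {\it product} consists of all unions of one member from each. A family is {\it read-once} if it is built by these two operations from families $\{\{v\}\}$ with distinct vertices $v$.

\begin{lemma}\label{lem-readonce}
A read-once family with $s\geq2$ members has a code of length $q$ with $8^q\geq2s$.
\end{lemma}

\pf A factor with one member can be dropped from a product of several factors, leaving its vertices unlabeled. Do this repeatedly, merge nested operations of the same kind, and remove operations with one argument. Now each product has at least two factors, all of them sums. Each sum has at least two terms, each a single vertex or a product. We prove by induction that sums achieve $8^q\geq2s$ and products achieve $8^q\geq4s$.

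For a product, use disjoint variables for the factors. Then $8^q\geq\prod_j 2s_j\geq4s$.

For a sum, let term $j$ have $s_j$ members and code length $q_j$, where $q_j=0$ for a single vertex. Put $q=\lfloor\log\sum_j2^{q_j}\rfloor\geq1$. Order the terms by decreasing $q_j$. Some initial segment has $\sum 2^{q_j}=2^q$ exactly. Its terms can be given prefixes of lengths $q-q_j$ that partition $\{0,1\}^q$. Let term $j$ use the last $q_j$ variables for its own code, and add the literals of its prefix to all its labels. Leave the other terms unlabeled. Every member is nonempty and lies in one term, so this is a code. Both kinds of term satisfy $s_j\leq2^{q_j}4^{q-1}$. Hence $s\leq2^{q+1}4^{q-1}=8^q/2$. \epf

\begin{lemma}\label{lem-maximal}
Let a component $C$ of $H-R$ have $s\geq2$ inclusion-maximal traces. Then there are a graph $\Gamma$ on $C$ and a code of length at least $\frac15\log s$ for the family of traces $X$ with $F_X\subseteq\Gamma$.
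\end{lemma}

\pf Call $A\subseteq C$ {\it feasible} if it lies in a trace. Let $H^A$ be obtained from $H$ by making $R$ a clique and joining it to all of $A$. By (\ref{eq-product}), $A$ is feasible if and only if $H^A$ has tree-width at most $k$. We need three facts.

(F1) {\it Let $\{v\}$ be feasible and $v\in A$. Then $A$ is feasible if and only if $(A\cap D)+v$ is feasible for every component $D$ of $H[C]-v$.} Indeed, $H^A$ is glued along the clique $R+v$ from the graphs $H^A[(R+v)\cup D]$, where $D$ ranges over the components of $H-R-v$.

(F2) {\it If $A$ is feasible and meets two components of $H[C]-v$, then $A+v$ is feasible.} Each graph $H^{A+v}[(R+v)\cup D]$ is a minor of $H^A$: contract into $v$ a component of $H[C]-v$, other than $D$, that meets $A$. Now glue as in (F1).

(F3) {\it A trace $X$ has at most two vertices in a block $B$ of $H[C]$, and if it has two, they are adjacent in $F_X$.} By Lemma~\ref{lem-linktree}(3), a nonempty $X\cap B$ induces a subtree of $F_X$. Deleting a vertex cannot disconnect $B$, so by the same lemma it cannot disconnect this subtree.

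Let $\cal B$ be the tree whose nodes are the vertices and the blocks of $H[C]$, with each block joined to its vertices. Let $\sigma$ be the largest number of maximal traces through one vertex, attained at $o$. Root $\cal B$ at $o$. We construct two codes.

\smallskip
{\it Traces through $o$.} Let $C_u$ be the set of vertices in the subtree of $\cal B$ at $u$. For feasible $\{u\}$, let $\cM_u$ be the family of maximal feasible subsets of $C_u$ that contain $u$. For a child block $B$ of $u$, let $K_B$ be the set of children $v$ of $B$ such that $\{u,v\}$ is feasible.

By (F1) at $u$, the choices below different child blocks are independent. By (F2), a member of $\cM_u$ that meets $C_v$, for a child $v$ of $B$, contains $v$. By (F3), this happens for at most one child of $B$. By (F1) at $v$, if $v\in A\subseteq C_v$, then $A+u$ is feasible exactly when $A$ and $\{u,v\}$ are. Therefore
\begin{equation}\label{eq-readonce}
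\cM_u=\{\{u\}\}\times\prod_{B:\,K_B\neq\emptyset}\ \sum_{v\in K_B}\cM_v .
\end{equation}
So $\cM_o$ is read-once and has $\sigma$ members. If $\sigma\geq2$, Lemma~\ref{lem-readonce} gives it a code of length $q_1$ with $8^{q_1}\geq2\sigma$.

Let $\Gamma$ be the tree formed by the pairs $uv$, $v\in K_B$, that occur when $\cM_o$ is expanded by (\ref{eq-readonce}). The remaining vertices of $C$ are isolated and unlabeled. By (F3), every $X\in\cM_o$ has $F_X=\Gamma[X]$. Conversely, let $X$ be a trace with $F_X\subseteq\Gamma$ that carries some literal. Then $X$ is a subtree of $\Gamma$. It cannot contain two vertices of one set $K_B$, since it would also contain their parent $u$, against (F3). Thus $X$ extends to a member of $\cM_o$ and is consistent.

\smallskip
{\it Disjoint traces.} Let $X_1,\dots,X_\nu$ be a largest collection of pairwise disjoint maximal traces, and put $q_2=\lfloor\log\nu\rfloor$. For $i\leq2^{q_2}$, label every vertex of $X_i$ with the $i$th assignment. Let $\Gamma=\bigcup_iF_{X_i}$. A trace with $F_X\subseteq\Gamma$ is connected in $\Gamma$, so it meets at most one $X_i$. This gives a code of length $q_2$.

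\smallskip
We claim that $s\leq2\sigma\nu$. For a maximal trace $X$, let ${\cal B}_X$ be the smallest subtree of $\cal B$ containing it. By (F2), all vertex nodes of ${\cal B}_X$ belong to $X$. Choose $X$ so that the top node of ${\cal B}_X$ is as deep as possible. If a maximal trace $X'$ shares a vertex with $X$, then ${\cal B}_{X'}$ contains the path from that vertex to this top node. If the top node is a vertex, $X'$ contains it. If it is a block, $X'$ contains one of the two vertices of $X$ in that block. So at most $2\sigma$ traces meet $X$. Discarding them and repeating with the rest proves the claim.

If $\sigma=1$, then $\nu=s$ and $q_2\geq\frac12\log s$. Otherwise, $q=\max\{q_1,q_2\}\geq1$ satisfies $s\leq 8^q\,2^{q+1}\leq32^q$. \epf

A vertex of a link $L$ is {\it removable} if some link contained in $L$ omits it.

\begin{lemma}\label{lem-shatter}
Let a link $L$ have $t$ removable vertices. Then $F_L$ has an independent set $Y$ of at least $t/4$ vertices, each of degree at most two, such that $L\setminus Y'$ is a link for every $Y'\subseteq Y$. The forest $F_{L\setminus Y'}$ is obtained by deleting each $y\in Y'$ and joining its neighbors if it has two.
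\end{lemma}

\pf Let $v$ be omitted by a link $L'\subseteq L$, and let $K$ be the component of $F_L-L'$ containing $v$. Then $K$ lies in one component of $H-R-L'$, and that component is adjacent to all $F_L$-neighbors of $K$. By (L1), $K$ has at most two such neighbors. So all but at most two branches of $F_L$ at $v$ lie in $K$, and they consist of removable vertices.

Repeatedly delete from $F_L$ a removable vertex of current degree at most one. At the end, no removable vertex has degree three or more, since one of its branches would end in a removable leaf. Consider the number of removable vertices of degree at most one minus the number of those of degree at least three. No deletion increases this difference, and it ends at zero. So it was nonnegative at the start, and at least $t/2$ removable vertices have degree at most two in $F_L$. A forest is bipartite, so at least half of these form an independent set $Y$.

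Let $y\in Y'\subseteq Y$. The component $D_y$ of $H-R-(L\setminus Y')$ containing $y$ consists of $y$ and the components of $H-R-L$ adjacent to it, because $Y$ is independent. Its neighbors in $L\setminus Y'$ are the $F_L$-neighbors of $y$. This gives the description of the forest, and hence (L3). The set $D_y$ lies in a component of $H-R-L'$ for some link $L'\subseteq L$, so $R\not\subseteq N(D_y)$. This gives (L1), and also $|N(D_y)+y|\leq k+1$. Start with a clique on $N(D_y)+y$ and glue on each old component $D\subseteq D_y$ along $N(D)$. This shows that $D_y$ is attachable, which gives (L2). By (\ref{eq-product}), $L\setminus Y'$ is a link. \epf

\begin{lemma}\label{lem-selector}
Let $q$ be an integer with $1\leq q\leq\frac1{16}\log\ell(R)$. There are labels over $z_1,\dots,z_q$, weights $w(uv)\in\{-2,-1,0,1\}$ on pairs of vertices, and an integer $\theta$ with $|\theta|\leq q$, such that
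\begin{enumerate}
\item[\rm(S1)] every assignment is spelled by a link tree of total edge weight at least $\theta$;
\item[\rm(S2)] every link tree of weight at least $\theta$ that carries a literal of each variable is consistent.
\end{enumerate}
\end{lemma}

\pf {\it Case 1: there are at least $\sqrt{\ell(R)}$ maximal links.} Apply Lemma~\ref{lem-maximal}, with disjoint variables, to every component with at least two maximal traces. By (\ref{eq-product}), the total length is at least $\frac1{10}\log\ell(R)\geq q$. Erase the surplus variables. Give weight $-1$ to pairs that lie inside one of these components but are not edges of its graph $\Gamma$. Give weight $0$ to all other pairs, and put $\theta=0$. A link tree restricts to $F_X$ on each of its traces $X$. So it has weight $0$ exactly when $F_X\subseteq\Gamma$ in each of these components, and (S1) and (S2) follow.

{\it Case 2: there are fewer.} Then some link $L$ contains at least $\sqrt{\ell(R)}$ links, so it has at least $8q$ removable vertices. Take $Y$ from Lemma~\ref{lem-shatter}, reduced to exactly $2q$ vertices, and label them with the $2q$ literals, one each. Let $Y_2\subseteq Y$ consist of the vertices of degree two in $F_L$, and put $Y_1=Y\setminus Y_2$. Call the two neighbors of $y\in Y_2$ its {\it bypass}. Bypasses are distinct because $F_L$ is a forest. Give each bypass weight $1$, and give every other pair $uv$ weight $-|\{u,v\}\cap Y_1|$. Put $\theta=|Y_2|-q$.

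No link tree contains both $y\in Y_2$ and its bypass $uv$. Indeed, $H-R$ has a $y$--$u$ path avoiding $v$ and a $y$--$v$ path avoiding $u$. By Lemma~\ref{lem-linktree}(3), the link tree would have such paths too, which is impossible in a tree with the edge $uv$. Also, each vertex of $Y_1$ in a link tree is incident with an edge. Hence a link tree with $j$ vertices in $Y$ has weight at most $|Y_2|-j$. Weight at least $\theta$ forces $j\leq q$, which gives (S2).

For (S1), let $Y'$ be the vertices labeled by the false literals. Extend $F_{L\setminus Y'}$ to a tree, attaching isolated vertices of $Y$ as leaves and otherwise adding only edges within $L\setminus Y$. This is possible because $Y$ is independent and $L\setminus Y$, being a link, is nonempty. The tree contains the bypass of every $y\in Y_2\cap Y'$, and each vertex of $Y_1\setminus Y'$ is a leaf. Its weight is $|Y_2|-|Y\setminus Y'|=\theta$. \epf

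\begin{theorem}\label{thm-red}
Let $q$ be an integer with $k\leq q\leq\rho_k(H)/32$. For every 3-CNF formula $\varphi$ with $q$ variables and $q$ clauses, there are a threshold and integer scores of magnitude $O(n^2)$ on the $(k+1)$-subsets of $V$, such that some completion reaches the threshold if and only if $\varphi$ is satisfiable. They are computable in time polynomial in $n$ from $\varphi$ and from advice of polynomial length that depends only on $H$ and $q$.
\end{theorem}

\pf Let $R$ attain the maximum in Definition~\ref{def-index}. Then $m(R)\geq32q$, so $R$ is a clique of every completion by Lemma~\ref{lem-reps}. All scores not specified below are zero.

\smallskip
{\it Case 1: $|R|=k-1$.} Add the $q$ clauses $z_i\vee\bar z_i$ to $\varphi$. Let $C_1,\dots,C_{2q}$ be the $2q$ full components with the fewest traces, one for each clause. Let $H'=H-\bigcup_jC_j$, and let $W=V(H')\setminus R$. At least half of the full components remain. By (\ref{eq-product}), $R$ has at least $\sqrt{\ell(R)}\geq2^{16q}$ links in $H'$. Apply Lemma~\ref{lem-selector} to $H'$. With $\mu=2n+1$, set
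\[f(R+u+v)=\begin{cases}
w(uv)&\text{if }u,v\in W,\\
0&\text{if $u,v$ lie in the same }C_j,\\
-\mu&\text{if $u\in C_j$, and $v\in W$ carries a literal of clause }j,\\
-(2q+1)\mu&\text{for all other pairs }\{u,v\}.
\end{cases}\]
The threshold is $\theta-2q\mu$. The score of a completion is a sum over the edges of its link tree.

Given a satisfying assignment, take the tree provided by (S1). For each $j$, add the tree $F_X$ of some trace $X$ of $C_j$, joined by one edge to a vertex that carries a true literal of clause $j$. By Lemma~\ref{lem-char}, this is the link tree of a completion, and it reaches the threshold.

Conversely, suppose that a link tree reaches the threshold. Its edges inside $W$ contribute at most $n$, and $\theta\geq-n$. So it has no edge of the fourth kind and at most $2q$ of the third kind. It meets $W$ and every $C_j$, so exactly one edge leaves each $C_j$. Its part in $W$ is therefore connected, and by Lemma~\ref{lem-char} it is a link tree of $H'$. This tree has weight at least $\theta$ and carries a literal of every clause. By (S2) it is consistent, so $\varphi$ is satisfiable.

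\smallskip
{\it Case 2: $|R|\leq k-2$.} Apply Lemma~\ref{lem-reps} to $k-|R|+3q$ full components. Add $k-2-|R|$ of the vertices $v_i$ to $R$, forming a $(k-2)$-set $R^+$. Name the other $3q+2$ vertices $a$, $b$, $z_i$, $\bar z_i$ and $c_j$, for $1\leq i,j\leq q$. Give $R^+\cup A$ the score
\[3\text{ if }A=\{b,z_i,\bar z_i\},\qquad 2\text{ if }A=\{a,b,\lambda\},\qquad 1\text{ if }A=\{a,\lambda,c_j\}\text{ and $\lambda$ is in clause }j,\]
where $\lambda$ denotes a literal. The threshold is $6q$.

Given a satisfying assignment, build a 2-tree from the edge $ab$. Attach each true literal $\lambda$ to $ab$ and its negation to $b\lambda$. Attach each $c_j$ to $a\lambda$ for a true literal $\lambda$ of clause $j$. Joining a clique on $R^+$ to this 2-tree gives a $k$-tree of score $6q$. By Lemma~\ref{lem-reps}, it lies in a completion.

Conversely, a completion has at most $3q$ bags of positive score, because they lie within $k+3q$ vertices. Count one unit for each, and consider the remaining score. The three triples of score $2$ or $3$ for one variable cannot all occur, since they would create a $(k+2)$-clique. So each variable contributes at most three further units. A score of $6q$ thus requires $3q$ positive bags. For each variable, it also requires the triple $\{b,z_i,\bar z_i\}$ and exactly one triple $\{a,b,\lambda\}$. Declare this $\lambda$ true.

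Each $c_j$ lies in a positive bag, since otherwise $3q$ bags would lie within $k+3q-1$ vertices. If its triple is $\{a,\lambda,c_j\}$, then $a\lambda$ is an edge. So $R^+\cup\{a,b,\lambda\}$ is a clique, and $\lambda$ is true. \epf

We use the {\it non-uniform exponential time hypothesis} in the following form. There is $\delta>0$ such that, for all sufficiently large $q$, Boolean circuits deciding 3-SAT with $q$ variables and $q$ clauses have size at least $2^{\delta q}$. By the sparsification lemma \cite{IPZ}, the bound on the number of clauses affects only the value of $\delta$.

\begin{theorem}\label{thm-main}
Fix $k\geq2$, and let $\beta$ be any class of graphs of tree-width at most $k$. Under the non-uniform exponential time hypothesis, the following are equivalent.
\begin{enumerate}
\item[\rm(1)] $\rho_k(H)=O(\log|V(H)|)$ for $H\in\beta$.
\item[\rm(2)] $\beta$-retaining \mskt\ with integer scores written in unary is solvable in polynomial time.
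\item[\rm(3)] Markov approximation for $H\in\beta$ is solvable in time polynomial in the input size and $1/\varepsilon$.
\end{enumerate}
Statement (1) implies (2) and (3) unconditionally.
\end{theorem}

\pf Theorem~\ref{thm-alg} and Proposition~\ref{prop-kl} show that (1) implies (2) and (3). If (1) fails, there are graphs $H_i\in\beta$ on $n_i$ vertices with $\rho_k(H_i)/\log n_i\to\infty$. Put $q_i=\lfloor\rho_k(H_i)/32\rfloor$, so that $q_i\to\infty$ and $n_i=2^{o(q_i)}$. Build $H_i$ and its advice into a circuit, and apply Theorem~\ref{thm-red}. An algorithm as in (2), or as in (3) through Proposition~\ref{prop-kl}, then gives circuits of size $n_i^{O(1)}=2^{o(q_i)}$ for 3-SAT with $q_i$ variables and clauses. This contradicts the hypothesis. \epf

\begin{corollary}\label{cor-conn}
Let $\beta$ be the class of $j$-connected graphs, $j\geq1$. For $j\geq k$, $\beta$-retaining \mskt\ is solvable in time $O(n^{k+1})$. For $j<k$ it is NP-hard, even when $H$ is a $j$-tree.
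\end{corollary}

\pf The first claim is in Theorem~\ref{thm-fast}. For the second, it suffices to give $j$-trees for which the advice in Theorem~\ref{thm-red} is explicit. Start with a $j$-clique $R$ and $32q$ independent vertices $a_i$ adjacent to all of $R$. If $j\leq k-2$, use Case 2 of that theorem with $v_i=a_i$. If $j=k-1$, fix $r\in R$ and add, for each $i$, a vertex $b_i$ adjacent to $(R-r)+a_i$. The traces are $\{a_i\}$ and $\{a_i,b_i\}$. The construction in Case 2 of Lemma~\ref{lem-selector} applies, with $L$ consisting of all vertices of $H'-R$ and $Y$ consisting of $2q$ of the vertices $b_i$. \epf

\begin{corollary}
Let $\beta$ be a class of trees. For $k\geq3$, condition (1) of Theorem~\ref{thm-main} holds if and only if the maximum degree is $O(\log n)$. For $k=2$, it holds if and only if $\max_v\min\{\deg(v),\,n-1-\deg(v)\}=O(\log n)$.
\end{corollary}

\pf In a tree, $m(\{v\})=\deg(v)$, and $m(R)\leq1$ for all other sets $R$. This settles $k\geq3$. Let $k=2$ and $\deg(v)\geq2$, and put $t=n-1-\deg(v)$. Every link of $\{v\}$ contains $N(v)$. By Lemma~\ref{lem-char}, both $N(v)$ and $V-v$ are links. Lemma~\ref{lem-shatter} now gives $t/4\leq\log\ell(\{v\})\leq t$. \epf

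\subsection{Conclusions}

For each fixed $k\geq2$, the retention index determines which retained subgraphs make $k$-tree approximation of Markov networks tractable, subject to the non-uniform exponential time hypothesis. The tractable classes include all bounded branching friendly classes, all connected graphs of logarithmic degree, all $k$-connected graphs, and graphs with arbitrarily many components at a separator of $k-1$ vertices, provided that such separators have few links and smaller separators split off few components.

One question about the encoding of scores remains. For exact optimization with real scores, or integers written in binary, our lower bound still applies. In that setting we have proved polynomial time only when $\kappa=O(\log n)$ or $\rho=O(\log n/\log\log n)$. Reducing the factor $\rho^{O(\rho)}$ in Theorem~\ref{thm-alg}(2) to $2^{O(\rho)}$ would extend the dichotomy to those scores.

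\end{document}
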